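# Weak Learning Suffices for Minimum Description Length Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that if polynomial-size circuits can be learned efficiently at all (weakly, without noise, with membership queries, and from any polynomial number of examples), then time-bounded programs can be learned efficiently and agnostically at the statistical rate of Structural Risk Minimization. The same assumption is equivalent to efficiently compressing every string to within three bits of its conditional time-bounded Kolmogorov complexity. Efficiency is measured by circuit size, and we show that relative to an oracle this non-uniformity is necessary.

## 1 Introduction

We study the computational cost of learning as well as Occam's razor does. Statistically, short programs are easy to learn. Given $m$ examples from any distribution, Structural Risk Minimization (SRM) trades training error against program length $|h|$, and its expected error is at most

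$$\inf_h\left(L(h)+O\left(\frac{|h|}{m}+\sqrt{L(h)\cdot\frac{|h|}{m}}\right)\right).\tag{1.1}$$

Manoj and Srebro [MS23] take (1.1) as their benchmark and show that the shortest interpolating program falls short of it only in a tempered way. They also point out that this rule is uncomputable, and suggest rules based on fast programs as a more useful reference. Harel et al. [HHV+24] carried their analysis over to threshold networks. But a fast predictor need not be easy to find, and finding the shortest fast interpolating program is NP-hard under randomized reductions [Hir22].

A learner does not have to find the program, only to predict as well as it does. So we ask: *if fast programs can be learned efficiently at all, can they be learned efficiently from as few examples as Occam's razor needs?* Or could efficient learning require $|h|^2$ examples, or a number that grows with the running time of $h$? Could the dependence on the noise be worse than in (1.1)? For particular hypothesis classes, gaps between efficient and statistical sample complexity are well known under hardness assumptions [DGR99, DLS13, BKST25].

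We show that for the class of all fast programs there is no intermediate behavior. Either no polynomial number of examples lets an efficient learner noticeably beat random guessing, or an efficient learner attains (1.1), for every distribution and with an absolute constant. For the logarithmic loss even the constant is one: every efficiently samplable conditional distribution is dominated, up to a factor $1-\delta$, by an efficient next-bit predictor.

The proof has three steps. In Section 3 we show that a weak learner rules out any way of deriving $k+1$ random-looking bits from a $k$-bit key, even when the key comes with public data that cannot be efficiently sampled. In Section 4 we show that if efficient codes were longer than description length, the excess would supply such bits. In Section 5 we convert an efficient code into a learning rule satisfying (1.1).

Boosting [Sch90] improves the accuracy of a weak learner but inherits its polynomial dependence on the size of the target. The equivalences between learning and refutation [Vad17, KL18] preserve sample complexity up to polynomial factors. Closest to our conclusion is the work of Hirahara and Nanashima [HN23]. Assuming that one-way functions do not exist, they obtain an agnostic learner with optimal sample complexity that is efficient on average over samplable tasks. From average-case algorithms for NP or for time-bounded Kolmogorov complexity, one can learn worst-case targets under samplable input distributions [HN21, GK23] and extrapolate efficiently generated sequences [HN25]; see [GNO26] for an overview. Those algorithms are uniform. Ours are circuits, but they handle every distribution at the rate (1.1), under an assumption that is also necessary.

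**Notation.** Logarithms, entropy $H$ and divergence $D_{\mathsf{KL}}$ are in bits, and $\oplus$ is bitwise XOR. The letter $U$ denotes a fresh uniform string of the appropriate length. The size of a circuit is its number of gates. All two-input gates are allowed, so fixing or negating inputs does not increase size. We write $A\approx_{T,\varepsilon}B$ if every circuit of size at most $T$ accepts $A$ and $B$ with probabilities that differ by at most $\varepsilon$. Randomized circuits do no better, since their coins can be fixed.

## 2 Formal Setup and Main Results

The source distribution $\mathcal D$ is an arbitrary distribution on $\{0,1\}^b\times\{0,1\}$, and $L(h)=\Pr_{\mathcal D}[h(X)\ne Y]$. A learning rule $A$ is a randomized circuit that reads $m$ i.i.d. examples and a fresh instance, and predicts the label of that instance. Its probability of error is $L(A)$. Equivalently, $L(A)$ is the expected error of the predictor obtained by fixing the sample and the coins.

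Programs are nonempty strings in a prefix-free language that is efficient in the usual sense. Valid programs can be recognized, and run for $t$ steps, in time polynomial in $t$ and in the lengths of the program and its input. Conversely, any fixed Turing machine with a hard-coded string $w$ can be simulated, with polynomial slowdown, by a program of length $O(1+|w|)$. We write $\mathcal H_t$ for the programs that output a label within $t$ steps on every $x\in\{0,1\}^b$.

**Definition.** Circuits are **weakly learnable** if there is an integer $c\ge1$ such that for every $s\ge2$ some randomized oracle circuit $\mathsf{WL}_s$ of size at most $s^c$ does the following. Let $f:\{0,1\}^s\to\{0,1\}$ be any circuit of size at most $s$, and fix any input distribution. The learner receives at most $s^c$ random examples labeled by $f$ and makes at most $s^c$ queries to $f$. It then receives a fresh instance and, with no further queries, predicts its label correctly with probability at least $\frac12+s^{-c}$.

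Any polynomial-time PAC learner for circuits, with or without membership queries, satisfies this definition.

**Theorem 2.1 (Agnostic).** *Suppose circuits are weakly learnable. For all $b,t,m$ there is a learning rule $A$ of size $\mathrm{poly}(b,t,m)$ such that, for every source distribution $\mathcal D$,*

$$\sqrt{L(A)}\le\inf_{h\in\mathcal H_t}\left(\sqrt{L(h)}+100\sqrt{\frac{|h|}{m}}\right).$$

Squaring gives (1.1) over $\mathcal H_t$. The exponent $c$, the input length $b$ and the time bound $t$ affect only the size of the rule.

Our second result concerns the logarithmic loss. A **sampler** of size $n$ is a circuit $P(x;r)$ with at most $n$ gates, whose input $x$, coins $r$ and output $y$ each have a fixed length of at most $n$ bits. We write $P(y|x)=\Pr_r[P(x;r)=y]$. A **forecaster** $Q$ is a list of circuits computing dyadic rationals $q_i(x,y_{<i})\in(0,1)$, and it defines

$$Q(y|x)=\prod_i q_i^{\,y_i}(1-q_i)^{1-y_i}.$$

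Its size is the total size of these circuits.

**Theorem 2.2 (Coding).** *Suppose circuits are weakly learnable. For every sampler $P$ of size $n$ and every $\delta\in(0,1)$, there is a forecaster $Q$ of size $\mathrm{poly}(n/\delta)$ with*

$$Q(y|x)\ge(1-\delta)\,P(y|x)\qquad\text{for all }x\text{ and }y.$$

For example, let $P$ draw a randomized program $p$ of length at most $t$ with probability $2^{-|p|}$ and run it for $t$ steps. On every individual sequence, the logarithmic loss of $Q$ then exceeds that of $p$ by at most $|p|+\log\frac1{1-\delta}$. This is the guarantee of Solomonoff induction against fast programs, attained in polynomial size.

Let $K^t(y|x)$ be the length of the shortest program that prints $y$ on input $x$ within $t$ steps.

**Corollary 2.3.** *The following are equivalent.*

1. *Circuits are weakly learnable.*
2. *The conclusion of Theorem 2.1 holds.*
3. *The conclusion of Theorem 2.2 holds.*
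4. *For all $b,t,m$ there are an encoder and a decoder of size $\mathrm{poly}(b,t,m)$ that, when both are given $x\in\{0,1\}^b$, losslessly represent every $y\in\{0,1\}^m$ using at most $K^t(y|x)+3$ bits.*

**Reading the results as hardness amplification.** If there are one-way functions secure against circuits, all four statements are false [GGM86]. The corollary says that they can only fail together, so a very slight hardness of learning already implies a very strong one. For instance, $k$-sparse parities and decision lists of length $k$ have programs of length $O(k\log b)$. Suppose that, for either class, polynomial-size learners cannot reach constant accuracy from $O(k\log b)$ examples. Then circuits cannot be weakly learned from any polynomial number of examples and membership queries.

## 3 Constructing a Hard Target from One Spare Bit

**Overview and Intuition: How can a single extra bit defeat every learner?**

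A pseudo-random generator that adds one bit can be iterated, because its output can serve as its next seed. This leads to the pseudo-random functions of [GGM86]. The object we will obtain from a failure of coding is weaker. Its key has an arbitrary distribution and is correlated with a long public string. Both come from a worst-case distribution that we cannot sample. Random-looking bits are therefore of no use as a new key.

Instead, we use those bits to *encrypt* independently drawn keys, and arrange the encryptions in a binary tree. An instance consists of the public data along one path. The target knows only the key at the root, and decrypts its way down to a label. Its size is proportional to the depth, while the number of unpredictable labels is exponential in the depth. The security proof never has to sample a key, because a circuit can have the relevant samples hard-wired.

To neutralize membership queries we authenticate the instances, as Angluin and Kharitonov [AK95] do with signatures. Signatures are not available here, but secret fingerprints passed down the tree suffice.

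**Formal Results.** A **pad** is a jointly distributed triple $(K,X,W)$ of strings of fixed lengths, called the key, the public part and the mask, together with a decoding circuit $G$. It has *size $g$* if the three lengths and the size of $G$ are at most $g$. It *stretches* if $|W|>|K|$. It is *$(T,\varepsilon)$-secure* if

$$(X,W)\approx_{T,\varepsilon}(X,U)\qquad\text{and}\qquad\Pr[G(K,X)\ne W]\le\varepsilon.$$

**Theorem 3.1.** *Suppose circuits are weakly learnable with exponent $c$, and let $a=18c$. For all sufficiently large $g$, no stretching pad of size $g$ is $(g^a,g^{-a})$-secure.*

We first check that pads can encrypt one another's keys, provided there is no cycle.

**Lemma 3.2.** *Let $(K_j,X_j,W_j)$, $j=1,\dots,J$, be independent triples with $(X_j,W_j)\approx_{T,\varepsilon}(X_j,U)$, and let $V$ be independent of them. Let $M_j$ be any function of $V$ and of the triples with index greater than $j$. Put $R_j=(X_j,W_j\oplus M_j)$ and $R_j^*=(X_j,U_j)$, where the $U_j$ are fresh uniform strings. Then*

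$$(V,R_1,\dots,R_J)\approx_{T,J\varepsilon}(V,R_1^*,\dots,R_J^*).$$

*Proof.* Let hybrid $j$ be $(V,R_1^*,\dots,R_j^*,R_{j+1},\dots,R_J)$. Hybrids $j-1$ and $j$ differ only in the $j$th record. The other entries, together with $M_j$, are independent of $(X_j,W_j,U_j)$. Conditioned on them, we are comparing $(X_j,W_j\oplus M_j)$ with $(X_j,U_j)$ for a constant $M_j$. Since fixing and negating inputs is free, a test of size $T$ has advantage at most $\varepsilon$. Average over the conditioning and sum over $j$. ∎

*Proof of Theorem 3.1.* Suppose such a pad exists, and write $T=g^a$, $\varepsilon=g^{-a}$ and $k=|K|$. Truncate the mask to $k+1$ bits.

*A longer mask.* Take $J=6g$ independent copies of the pad and a uniform $V\in\{0,1\}^J$. Apply Lemma 3.2 with $M_j=(K_{j+1},V_j)$, where $K_{J+1}=0^k$. Since $R^*$ is independent of $V$,

$$(V,R)\approx_{T,J\varepsilon}(U,R^*)\approx_{T,J\varepsilon}(U,R).$$

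From $K_1$ and $R$ we can successively decrypt all the keys and all of $V$, except with probability $J\varepsilon$. Thus $(K_1,R,V)$ is a $(T,\varepsilon')$-secure pad with $\varepsilon'=12g\varepsilon$. Its mask has $6g$ bits, and its public part and decoder have size at most $12g^2$. We extend its key with zeros to $g$ bits and call this the long pad.

*The tree.* Let $d=\lceil9c\log g\rceil$ and $N=2^d$, so that $g^{9c}\le N<2g^{9c}$. Take the complete binary tree of depth $d$. Give each leaf $u$ a uniform label $y_u\in\{0,1\}$. Give each internal node $v$ a copy $(K_v,X_v,W_v)$ of the long pad and a uniform $\xi_v\in\mathbb F_{2^g}$. All these choices are independent.

For a string $R$, let $\mathsf{fp}_\xi(R)$ be the value at $\xi$ of the polynomial whose coefficients are the $g$-bit blocks of $R$. Two distinct strings of the same length, at most $13g^2$, have equal fingerprints for at most a $13g2^{-g}$ fraction of the $\xi$.

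Working upward from the leaves, define a token $\tau_v\in\{0,1\}^{3g}$ for each node and a record $R_v$ for each internal node. The token of a leaf $u$ is $y_u$ followed by zeros. For an internal node $v$ with children $v0$ and $v1$, set

$$R_v=\big(X_v,\;W_v\oplus(\tau_{v0},\tau_{v1})\big),\qquad\tau_v=\big(K_v,\;\xi_v,\;\mathsf{fp}_{\xi_v}(R_v)\big).$$

Let $s=g^4$. The instance $e_u$ consists of the address of the leaf $u$ and the $d$ records on the path to it, padded to $s$ bits. The padding is ignored throughout.

*The target.* The circuit $f$ has the root token hard-wired. It reads an address and $d$ purported records, which it processes in order. Holding a token $(K,\xi,\varphi)$ and reading a record $R'=(X',Z')$, it stops and outputs $0$ if $\mathsf{fp}_\xi(R')\ne\varphi$. Otherwise it decodes a mask from $(K,X')$, XORs it with $Z'$, and keeps the half selected by the next address bit as its new token. At the end it outputs the first bit of its token.

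The size of $f$ is $O(dg^3)\le s$. Except with probability $N\varepsilon'$, all the long pads decode correctly, and then $f(e_u)=y_u$ for every leaf.

*The test.* Let $V$ now denote the list of all the $y_u$ and $\xi_v$. Given $V$ and all the records, the test runs $\mathsf{WL}_s$ on examples $(e_u,y_u)$ at uniformly random leaves. It answers a query with address $u$ by $y_u$ if the query contains exactly the records on the path to $u$, and by $0$ otherwise.

Call a query a *forgery* if it contains an altered record, and the first altered record, at node $v$ say, has the same fingerprint under $\xi_v$ as $R_v$. The test accepts if some query is a forgery, or if the learner correctly predicts the label of a fresh random leaf. Including all table lookups, its size is $O(s^{c+1}N)=O(g^{13c+4})\le T$.

With the real records, suppose all pads decode correctly. Then every query that is not a forgery is answered exactly as $f$ would answer it. So whenever the learner would succeed with true access to $f$, the test accepts. The acceptance probability is therefore at least

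$$\tfrac12+s^{-c}-N\varepsilon'.$$

Now replace the records by $R_v^*=(X_v,U_v)$, which are independent of $V$. The learner's queries are then independent of the $\xi_v$, so a forgery has probability at most $13gs^c2^{-g}$. At most $2s^c$ labels are revealed, and every other label remains a fair coin. The acceptance probability is at most

$$\tfrac12+2s^c/N+13gs^c2^{-g}.$$

Lemma 3.2 applies when parents are ordered before their children, so the two acceptance probabilities differ by at most $N\varepsilon'\le24g^{-8c}$. Hence

$$g^{-4c}\le48g^{-8c}+2g^{-5c}+13g^{4c+1}2^{-g},$$

which is false for large $g$. ∎

## 4 Constructing an Efficient Code

**Overview and Intuition: Why would an inefficiency in coding produce a pad?**

Fix a distribution on pairs $(x,y)$, and let $\lambda$ be the average of $\log(1/P(y|x))$. If every efficient forecaster pays more than $\lambda$ bits, then $y$ looks as though it has more than $\lambda$ bits of entropy. Hashing many independent copies extracts that many random-looking bits per copy. This is the pseudoentropy method of [HILL99, HRV13, VZ12].

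On the other hand, the copies can be regenerated from about $\lambda$ bits each. As in [MS23], we describe labels by a seed on which a random process happens to reproduce them. That paper needs a generator with a short description, and obtains one by exhaustive search. We can use a random hash function, as in coding theorems with shared randomness [LOZ22], because its description goes into the public part and is not charged to the key. The result is a pad that stretches.

**Formal Results.** We first compete with $P$ on average over an arbitrary distribution.

**Lemma 4.1.** *Suppose circuits are weakly learnable and $n$ is sufficiently large. Let $P$ be a sampler of size $n$, and let $\nu$ be any distribution on pairs with $P(y|x)>0$. There is a forecaster $Q$ of size $\mathrm{poly}(n)$, all of whose forecasts are multiples of $2^{-n}$, such that*

$$\mathbb E_\nu\left[\log\frac{P(Y|X)}{Q(Y|X)}\right]\le\frac2n.$$

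*The size bound does not depend on $\nu$.*

*Proof.* Let $m\le n$ be the output length, let $a$ be as in Theorem 3.1, and put

$$\lambda=\mathbb E_\nu\log\frac1{P(Y|X)},\qquad N=n^{10},\qquad g=n^{23},\qquad\varepsilon=g^{-a-1}.$$

Since $P$ uses at most $n$ coins, $\log(1/P(Y|X))\in[0,n]$.

Write $Z_i=(X,Y_{<i})$. Lemma A.1 gives circuits $\Gamma_i$, of size $\mathrm{poly}(n)$ and with $O(\log n)$ output bits, such that

$$(Z_i,Y_i)\approx_{g^a,\varepsilon}(Z_i,\tilde Y_i).\tag{4.1}$$

Here, given $Z_i$, the bit $\tilde Y_i$ is Bernoulli with parameter $p_i=\mathbb E[Y_i\mid\Gamma_i(Z_i)]$. Let $H_i=H(Y_i\mid\Gamma_i(Z_i))$. This number is both the expected logarithmic loss of $p_i$ on $Y_i$ and the entropy $H(\tilde Y_i|Z_i)$.

With $\eta=2^{-n}$, use the forecasts $q_i=\eta\big(1+\lfloor(1-2\eta)p_i/\eta\rfloor\big)$, each of which is a table lookup on $\Gamma_i$. They lie in $[\eta,1-\eta]$ and satisfy $q_i\ge(1-2\eta)p_i$ and $1-q_i\ge(1-2\eta)(1-p_i)$. Hence

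$$\mathbb E_\nu\log\frac1{Q(Y|X)}\le\sum_iH_i+4n2^{-n}.$$

It suffices to show that $\sum_iH_i\le\lambda+1/n$. We assume otherwise and construct a pad contradicting Theorem 3.1.

*The pad.* Set

$$k=\lceil N\lambda\rceil+2n^7,\qquad\ell_i=\max\{0,\lfloor NH_i\rfloor-2n^7\}.$$

Then $\sum_i\ell_i\ge N\lambda+n^9-n(2n^7+1)>k$. Draw independently:

- pairs $(X^j,Y^j)\sim\nu$ for $j=1,\dots,N$;
- a uniformly random affine map $\phi$ over $\mathbb F_2$, from $\{0,1\}^k$ to the coins of $N$ runs of $P$;
- uniformly random binary matrices $M_i$ of dimensions $\ell_i\times N$, for $i=1,\dots,m$.

The public part consists of all the $X^j$, the map $\phi$ and the matrices. With $\mathbf Y_i=(Y_i^1,\dots,Y_i^N)$, the mask is

$$W=(M_1\mathbf Y_1,\dots,M_m\mathbf Y_m).$$

The key is the first $K\in\{0,1\}^k$ such that running $P$ on $X^1,\dots,X^N$ with coins $\phi(K)$ produces $Y^1,\dots,Y^N$. If there is none, the key is $0^k$. The decoder performs these runs and applies the matrices. All lengths, and the size of the decoder, are $O(n^{22})\le g$. So this is a stretching pad of size $g$.

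*Decoding.* By Hoeffding's inequality, except with probability $e^{-2n^2}$,

$$\mu:=\prod_jP(Y^j|X^j)\ge2^{-N\lambda-n^7}.$$

The coins that produce the required outputs have density $\mu$. The $2^k$ values of $\phi$ are uniform and pairwise independent. By Chebyshev's inequality, they all miss this set with probability at most $1/(2^k\mu)\le2^{-n^7}$. The decoding error is thus less than $g^{-a}$.

*Security.* Let hybrid $i$ consist of the public part, the first $i$ blocks of $W$, and uniform strings in place of the remaining blocks. We compare hybrids $i$ and $i-1$, and may assume $\ell_i>0$.

First replace $\mathbf Y_i$ by the simulated bits $\tilde{\mathbf Y}_i$, one coordinate $j$ at a time. Condition on the other $N-1$ copies with their simulated bits, and on $\phi$, the matrices and the uniform strings. Each input of the test is then a constant or a possibly negated bit of $(Z_i^j,Y_i^j)$. So (4.1) bounds the advantage of a test of size $g^a$ in each step by $\varepsilon$, for a total of $N\varepsilon$.

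Next let $\iota_j=\log\big(1/\Pr[\tilde Y_i^j\mid Z_i^j]\big)$. These variables are i.i.d. and nonnegative, with mean $H_i$ and second moment at most $2\max_{0<p\le1}p\log^2p<3$. The inequality $e^{-v}\le1-v+v^2/2$ for $v\ge0$ gives $\mathbb Ee^{-\theta\iota_j}\le e^{-\theta H_i+3\theta^2/2}$ for $\theta\ge0$. Taking $\theta=n^7/(3N)$ in Markov's inequality,

$$\Pr\Big[\sum_j\iota_j<NH_i-n^7\Big]\le e^{-n^4/6}.$$

By Lemma A.2, replacing $M_i\tilde{\mathbf Y}_i$ by a uniform string changes its joint law with $M_i$ and all the $Z_i^j$ by at most $e^{-n^4/6}+2^{-n^7/2}$ in total variation. The rest of the hybrid is a function of the $Z_i^j$ and independent randomness. We have now reached hybrid $i-1$.

Summing over $i$, the total advantage is at most $n\big(N\varepsilon+e^{-n^4/6}+2^{-n^7/2}\big)\le g^{-a}$. The pad is $(g^a,g^{-a})$-secure, a contradiction. ∎

Because $\nu$ need not be samplable, we can pass to the worst case by minimax and subsampling, as in [LY94].

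*Proof of Theorem 2.2.* Increase $n$ so that Lemma 4.1 applies and $n\ge3/\delta$. Only finitely many forecasters meet the size and precision bounds of that lemma. By the minimax theorem, some distribution over them satisfies

$$\mathbb E_Q\log\frac{P(y|x)}{Q(y|x)}\le\frac2n$$

for each of the at most $4^n$ pairs with $P(y|x)>0$.

Draw $Q_1,\dots,Q_J$ from this distribution, where $J\in[n^7,2n^7)$ is a power of two. Each $\log(1/Q_j(y|x))$ lies in $[0,n^2]$. By Hoeffding's inequality, for a fixed pair their average exceeds its expectation by more than $1/n$ with probability at most $e^{-2n}<4^{-n}$. Fix a draw for which this happens for no pair.

Let $Q$ average the $J$ forecasts at each position. By concavity of the logarithm,

$$\log Q(y|x)\ge\frac1J\sum_j\log Q_j(y|x)\ge\log P(y|x)-\frac3n.$$

Finally, $2^{-3/n}\ge1-\delta$. ∎

## 5 Generalization

We now turn codes into predictors. The direct approach is to apply Theorem 2.2 to a random program with random label noise, obtain a code of expected length about $|h|+mH(L(h))$, and sample predictions from it. This bounds the error by roughly $1-2^{-H(L(h))}$, which is the tempered curve of [MS23]. To reach (1.1), we instead use the code to bet on when an existing predictor should be overruled.

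The argument applies to any samplable prior. A **prior of size $n$** is the law $\pi$ of the predictor $F(r,\cdot)$, where $r$ is uniform and $F$ is a circuit with at most $n$ gates and $n$ inputs. For a distribution $\rho$ over predictors, write

$$L(\rho)=\mathbb E_{h\sim\rho}L(h),\qquad\kappa(\rho)=1+D_{\mathsf{KL}}(\rho\,\|\,\pi).$$

**Theorem 5.1.** *Assume the conclusion of Theorem 2.2. For every prior $\pi$ of size $n$ and every $m$, there is a learning rule $A$ of size $\mathrm{poly}(n,m)$ such that, for every $\mathcal D$ and every $\rho$,*

$$\sqrt{L(A)}\le\sqrt{L(\rho)}+68\sqrt{\kappa(\rho)/m}.$$

The main step improves a baseline guess. It uses the coin-betting view of online learning [OP16] and a one-dimensional form of the constraint reduction of [CO18, Cut20].

**Lemma 5.2.** *Under the same assumption, for every power of two $N$ there is a randomized circuit of size $\mathrm{poly}(n,N)$ with the following property. Let $(X,\hat Y,Y)$ have any distribution with $(X,Y)\sim\mathcal D$ and $\hat Y\in\{0,1\}$, and let $\alpha=\Pr[\hat Y\ne Y]$. Given $2N$ independent triples and the pair $(X,\hat Y)$ of a fresh triple, the circuit predicts $Y$ with error at most*

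$$L(\rho)+16\left(\sqrt{\frac{\kappa\alpha}N}+\frac\kappa N\right)$$

*for every $\rho$, where $\kappa=\kappa(\rho)$.*

*Proof.* Let $B$ be the number of baseline errors on the first $N$ triples, and let $w_0$ be the least power of two with $w_0\ge\sqrt{1+B}$. Since $B$ is binomial, $\mathbb E\frac1{1+B}\le\min\{1,\frac1{(N+1)\alpha}\}\le\frac2{1+N\alpha}$. Jensen's inequality gives

$$\mathbb E\,w_0\le2\sqrt{1+N\alpha},\qquad\mathbb E\frac1{w_0}\le\sqrt{\frac2{1+N\alpha}}.\tag{5.1}$$

Denote the other $N$ triples by $(x_i,\hat y_i,y_i)$. We first predict their labels in order, with all the pairs $(x_i,\hat y_i)$ known in advance.

*The bettor.* Let $u_i(h)=\mathbb 1\{h(x_i)\ne\hat y_i\}$. Consider the following sampler, whose input is $w_0$ and the $N$ pairs. It draws $h\sim\pi$, draws $j\ge0$ with probability $2^{-j-1}$, and sets $\gamma=\min\{\frac12,2^j/w_0\}$. It outputs independent signs $z_i\in\{\pm1\}$ with means $\gamma u_i(h)$. All $j\ge\log w_0$ give the same $\gamma$, and $\gamma$ is a power of two, so this can be sampled exactly in polynomial size.

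Let $Q$ be a forecaster for this sampler with $\delta=\frac12$, and let $q_i$ be its probability for $z_i=+1$. Define stakes and wealth by

$$\sigma_i=(2q_i-1)w_{i-1},\qquad w_i=w_{i-1}+\sigma_iz_i.$$

Then $w_N=w_02^NQ(z)>0$, where we suppress the input of $Q$.

Fix $\rho$ with $\kappa$ finite, and put $\bar u_i=\mathbb E_\rho u_i(h)$ and $V=\sum_i\bar u_i$. Choose $j$ with $\sqrt\kappa\le2^j<2\sqrt\kappa$, so that $j\le\kappa$, and let $\gamma$ be the corresponding value. For every sign sequence $z$,

$$\ln\frac{w_N}{w_0}\ge\ln\Big(2^{-j-2}\,\mathbb E_\pi\prod_i\big(1+\gamma u_i(h)z_i\big)\Big)\ge\gamma\sum_i\bar u_iz_i-\gamma^2V-3\kappa=:v.$$

The second inequality changes measure from $\pi$ to $\rho$ by Jensen's inequality. It then uses $\ln(1+\theta)\ge\theta-\theta^2$ for $|\theta|\le\frac12$, and $j+2+D_{\mathsf{KL}}(\rho\|\pi)\le3\kappa$.

We also have $v/\gamma\le w_0e^v+1/(4w_0\gamma^2)$. This is trivial for $v\le0$. For $v>0$ it follows from $v^2\le e^v$ and the AM–GM inequality. Since $\sum_i\sigma_iz_i=w_N-w_0\ge w_0e^v-w_0$,

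$$\sum_i(\bar u_i-\sigma_i)z_i\le\gamma V+\frac{3\kappa}\gamma+w_0+\frac1{4w_0\gamma^2}\le\frac{2\sqrt\kappa\,V}{w_0}+6\kappa+5\sqrt\kappa\,w_0.\tag{5.2}$$

The last step uses $\gamma\le2\sqrt\kappa/w_0$, $\;1/\gamma\le\max\{2,w_0/\sqrt\kappa\}$ and $w_0,\kappa\ge1$.

*The predictions.* Let $f_i$ be $\sigma_i$ clipped to $[0,1]$. In round $i$ we overrule $\hat y_i$ with probability $f_i$. Let $a_i=+1$ if $\hat y_i\ne y_i$, and $a_i=-1$ otherwise. Our expected number of mistakes exceeds that of $\rho$ by $\mathbb E\sum_ia_i(\bar u_i-f_i)$.

After seeing $y_i$, we choose the sign shown to the bettor as follows.

- If $a_i(\sigma_i-f_i)\le0$, set $z_i=a_i$. Then $a_i(u-f_i)\le(u-\sigma_i)z_i$ for every $u\in[0,1]$.
- Otherwise let $z_i$ be a fresh fair sign. In this case $(a_i,f_i)$ is $(1,1)$ or $(-1,0)$. So $a_i(u-f_i)\le0$, while $(u-\sigma_i)z_i$ has conditional mean zero.

Thus, for any $u_1,\dots,u_N\in[0,1]$ determined by the data,

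$$\mathbb E\sum_ia_i(u_i-f_i)\le\mathbb E\sum_i(u_i-\sigma_i)z_i.\tag{5.3}$$

Suppose first that $L(\rho)\le\alpha$. Then $\mathbb EV\le N(\alpha+L(\rho))\le2N\alpha$, and $V$ is independent of $w_0$. By (5.1)–(5.3), our expected number of mistakes exceeds $NL(\rho)$ by at most

$$4\sqrt{2\kappa N\alpha}+6\kappa+10\sqrt{\kappa(1+N\alpha)}\le16\big(\sqrt{\kappa N\alpha}+\kappa\big).$$

If instead $L(\rho)>\alpha$, use (5.3) with all $u_i=0$, which compares us with the baseline. The right-hand side is $\mathbb E[w_0-w_N]\le2\sqrt{1+N\alpha}$, and the same bound follows.

*The fresh instance.* Choose $I\in\{1,\dots,N\}$ uniformly, replace the $I$th pair by the fresh pair, and output the prediction of round $I$. This uses only the labels before position $I$. The triples are still i.i.d., so the error probability is the expected number of mistakes divided by $N$. All the arithmetic is exact, on dyadic rationals of polynomial length. ∎

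*Proof of Theorem 5.1.* Let $J$ be the largest integer with $2(2^J-1)\le m$, so that $2^J>m/4$. Form disjoint blocks of examples numbered $0,\dots,J-1$, where block $j$ has $2\cdot2^j$ examples. Give every example, and the test instance, the initial guess $\hat Y=0$.

At stage $j$, apply Lemma 5.2 with $N=2^j$, using block $j$ and its current guesses as the training triples. Use it to update the guess of every example in a later block and of the test instance, with independent coins for each. After the last stage, output the guess of the test instance. This takes $O(m\log m)$ calls in all.

Condition on the blocks before $j$ and their final guesses. At the start of stage $j$ the remaining triples are i.i.d., since each is computed in the same way from its own example and its own coins. Let $\alpha_j$ be the unconditional error of the test guess at that time, and put $L=L(\rho)$ and $\theta_j=\sqrt{\kappa(\rho)/2^j}$. Lemma 5.2 and Jensen's inequality give

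$$\alpha_{j+1}\le L+16\theta_j\sqrt{\alpha_j}+16\theta_j^2.$$

We claim that $\sqrt{\alpha_j}\le\sqrt L+34\theta_j$. This holds for $j=0$ because $\theta_0\ge1$. If it holds for $j$, then

$$\alpha_{j+1}\le L+16\theta_j\sqrt L+560\,\theta_j^2\le\big(\sqrt L+34\theta_j/\sqrt2\big)^2,$$

which is the claim for $j+1$. The theorem follows from $\theta_J\le2\sqrt{\kappa(\rho)/m}$. ∎

**Proof of Theorem 2.1.** Let the prior draw $m$ uniform bits and run the program that is a prefix of them for $t$ steps. It outputs $0$ if there is no such program or no answer. Each $h\in\mathcal H_t$ with $|h|\le m$ has prior probability at least $2^{-|h|}$, so the point mass on $h$ has $\kappa\le1+|h|\le2|h|$. Apply Theorems 2.2 and 5.1, and note that $68\sqrt2<100$. For $|h|>m$ the bound is trivial. ∎

**Proof of Corollary 2.3.** We have shown (1)⇒(3)⇒(2).

For (3)⇒(4), consider a sampler that with probability $\frac12$ outputs a uniform string. Otherwise it draws a program as above and runs it on $x$ for $t$ steps, with default output $0^m$. Taking $\delta=\frac12$ gives $Q(y|x)\ge2^{-2-\min\{m,K^t(y|x)\}}$. Arithmetic coding with $Q$ has polynomial size and uses $\lceil\log(1/Q(y|x))\rceil+1\le K^t(y|x)+3$ bits.

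For the converses, note that a circuit $f$ of size $s$ has a program of length at most some $k=\mathrm{poly}(s)$ that evaluates $f$ on any list of instances in polynomial time. Under (2), $m=10^5k$ examples give error at most $0.1$, which proves (1).

Under (4), take $m=k+5$ instances as the side information $x$. Accept a label vector if its codeword has length at most $m-2$. The true labels are always accepted. Since the code is injective, uniform labels are accepted with probability at most $\frac12$. Now use Yao's predictor [Yao82]. Put the test instance at a random position $I$, with true labels before $I$ and random labels from $I$ on. Output the $I$th label if the vector is accepted, and its negation otherwise.

If $p_i$ is the acceptance probability when exactly the first $i$ positions carry true labels and the rest are random, this succeeds with probability $\frac12+\mathbb E[p_I-p_{I-1}]\ge\frac12+\frac1{2m}$. We may increase $k$ so that $m$ is a power of two, and then $I$ can be sampled exactly. This proves (1). ∎

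## 6 Tightness and Discussion

**Tightness of the Rate.** Tables on $d$ points have programs of length $O(d)$. The usual minimax lower bounds for VC dimension $d$ [DL95] therefore show that the rate in Theorem 2.1 cannot be improved in general, even with unlimited computation. We have not optimized its constant. In Theorem 2.2 the factor $1-\delta$ cannot exceed one, since both sides are probability distributions.

**Necessity of Non-Uniformity.** Our rules do not depend on $\mathcal D$, but we only prove that they exist as circuits. A relativizing argument cannot make them uniform, even starting from a uniform PAC learner.

To see this, give programs, circuits and learners access to a PSPACE-complete oracle and to a sparse set $\Sigma$, charging oracle gates by their fan-in. For $n$ in a rapidly growing sequence of powers of four, choose $K_n\in\{0,1\}^n$ and $y_n\in\{0,1\}^{n^2}$, and put $(K_n,i)$ in $\Sigma$ exactly when $y_n[i]=1$. Whatever the choices, the part of $\Sigma$ that a circuit can reach can be hard-wired at polynomial cost. The PSPACE oracle finds a smallest consistent circuit that does not use $\Sigma$. So circuits are uniformly PAC learnable, by Occam's razor [BEHW87].

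The target $i\mapsto y_n[i]$ has a fast program of length $O(n)$. For uniform $i$ and $m=n^{3/2}$, the bound (1.1) is thus $O(n^{-1/2})$. But if $K_n$ and $y_n$ are random, a uniform polynomial-time rule queries $K_n$ with probability at most $\mathrm{poly}(n)2^{-n}$, and its expected error is $\frac12-o(1)$. Enumerate these rules and fix a bad pair $(K_n,y_n)$ for each in turn. Choose each $n$ large, and beyond the query lengths of the earlier stages. Relative to the resulting oracle, no uniform polynomial-time rule satisfies the bound of Theorem 2.1.

**Stronger Forms of Occam's Razor.** Two natural strengthenings of Theorem 2.1 run into NP-hardness. One is to output a shortest consistent program [Hir22]. The other is to replace description length by VC dimension: for uniform learners and NP-enumerable classes, this is possible exactly when $\mathrm{RP}=\mathrm{NP}$ [BKST25]. In contrast, there are barriers to proving that PAC learning itself is NP-hard [ABX08]. Corollary 2.3 places the statistical guarantee of description length at exactly the level of PAC learning.

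**Interpolation.** On a finite domain, interpolation is almost surely possible for all sample sizes exactly when the label is a function of the instance. In that case, overriding our rule on the training instances cannot increase its error. So under weak learnability there is also a polynomial-size interpolating rule that satisfies (1.1).

**Instances That Arrive Online.** Our forecaster sees all the instances before it predicts any label. This matters in Section 4, where the instances are made public. If later instances could be withheld and could reveal earlier labels, as in Blum's separation [Blu94], the argument would not apply. We leave open whether weak learnability of circuits implies an efficient mistake bound against such an adversary.

**Summary.** Description length is usually treated as an ideal that efficient learners can at best approach within polynomial factors. For fast programs, and with efficiency measured by circuit size, those factors can always be removed: a learner that is slightly better than chance on noiseless data yields one that matches SRM on every distribution.

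## A Simulation and Hashing Lemmas

Both lemmas are known, and we prove the forms used above. The first is the regularity lemma of [TTV09] with calibration added, as in [GHK+23].

**Lemma A.1.** *Let $Z$ be a random string and $B$ a jointly distributed bit. For all $T\ge1$ and $\varepsilon\in(0,\frac12)$ there is a circuit $\Gamma$, of size $\mathrm{poly}(T/\varepsilon)$ and with $O(\log(1/\varepsilon))$ output bits, such that $(Z,B)\approx_{T,\varepsilon}(Z,\tilde B)$. Here, given $Z$, the bit $\tilde B$ is Bernoulli with parameter $p=\mathbb E[B\mid\Gamma(Z)]$.*

*Proof.* Start with a constant $\Gamma$, and set $p=\frac12$ on any value of $\Gamma$ that has probability zero. Suppose a test $D$ of size $T$ violates the conclusion, and let $\Delta(z)=D(z,1)-D(z,0)$. After negating $D$ if needed,

$$\mathbb E[\Delta(Z)(B-p)]=\mathbb E\,D(Z,B)-\mathbb E\,D(Z,\tilde B)>\varepsilon.$$

Replacing $p$ by $p+\varepsilon\Delta$, clipped to $[0,1]$, therefore lowers $\mathbb E(B-p)^2$ by at least $\varepsilon^2$. Round the result to within $\varepsilon^2/4$ on a grid of $O(\varepsilon^{-2})$ points in $[0,1]$. This raises the squared error by at most $\varepsilon^2/2$.

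Let the new $\Gamma$ output the index of the grid point. It is a table lookup on the old $\Gamma$ and $\Delta$, so it adds $2T+\mathrm{poly}(1/\varepsilon)$ gates. Passing to the conditional expectation given the new $\Gamma$ does not raise the squared error. The process therefore stops within $2/\varepsilon^2$ rounds. ∎

The second is the leftover hash lemma [HILL99].

**Lemma A.2.** *Let $(Z,V)$ be finitely supported with $V\in\{0,1\}^N$, and suppose that $\Pr[V\mid Z]\le2^{-h}$ except with probability $\eta$. Let $M$ be an independent uniform $\ell\times N$ binary matrix. Then $(Z,M,MV)$ and $(Z,M,U)$ are within $\eta+2^{(\ell-h)/2}$ in total variation.*

*Proof.* Fix $Z=z$. Let $f(v)=\Pr[v\mid z]$ when this is at most $2^{-h}$, and $f(v)=0$ otherwise. Put $\mu=\sum_vf(v)$ and $f_M(w)=\sum_{v:Mv=w}f(v)$. Distinct vectors collide under $M$ with probability $2^{-\ell}$, so

$$\mathbb E_M\sum_w\big(f_M(w)-2^{-\ell}\mu\big)^2=\mathbb E_M\sum_wf_M(w)^2-2^{-\ell}\mu^2\le\sum_vf(v)^2\le2^{-h}.$$

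By Cauchy–Schwarz, $\mathbb E_M\sum_w|f_M(w)-2^{-\ell}\mu|\le2^{(\ell-h)/2}$. The discarded mass adds at most $1-\mu$ to the total variation, and $1-\mu$ averages to at most $\eta$ over $z$. ∎
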